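\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\EN}{\mathcal E_N}

\title[Weighted Histograms for Empirical Transfer Operators]{Weighted Histograms and a Short Proof of the Finite-Sample Bound for Empirical Transfer Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
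We consider the estimation of the invariant density of a noisy interval map by the stationary distribution of a regularized empirical transition matrix. Rajput proved a finite-sample bound for this estimator by first showing that every entry of the matrix is accurate. We give a short proof that needs no estimate of the matrix. The empirical matrix maps a weighted histogram of departures exactly onto the corresponding histogram of arrivals, and with suitable weights the sampling error is controlled by these two histograms alone.

The bound is obtained under the original assumptions, with the prefactor \(N^2\) reduced to \(N\), where \(N\) is the number of cells. The false-alarm and detection guarantees follow. The same inequality also gives a sampling error of order \(\sqrt{N/n}\) from \(n\) observations, in place of \(N^2\sqrt{(\log N)/n}\), when the cell masses are comparable and the other constants are fixed.
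\end{abstract}

\maketitle

\section{Introduction}

A lasting change in the mechanism behind a time series often shows in its long-run distribution. For a dynamical system on \([0,1]\), this distribution is typically described by an invariant density of the transfer operator. One can look for such a change by estimating the density on a reference segment and on later windows. To set a threshold, one needs to know how accurate each estimate is.

Rajput \cite{rajput} studies the following estimator. The interval is divided into \(N\) cells, and a transition matrix \(\widehat P\) is formed from \(n\) consecutive observations. This matrix is mixed with the uniform matrix, which receives weight \(\rho\). The stationary vector \(\widehat\pi_\rho\) of the mixture is then read as a piecewise-constant density \(\EN\widehat\pi_\rho\). The main theorem of that paper \cite[Theorem~3.10]{rajput} compares it with the invariant density \(h_\delta\) of the observed regime. It states that, for \(0<\varepsilon<1\),
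\begin{equation}\label{eq:target}
\Prob\left(\|\EN\widehat\pi_\rho-h_\delta\|_{L^1}>
\frac{N(1-\rho)}{\rho}\varepsilon+\zeta_N(\rho)+C_A\Delta_N^\beta\right)
\le C_0N^2e^{-c_0n\pi_{\min}^2\varepsilon^2}.
\end{equation}
Here \(\zeta_N(\rho)\) and \(C_A\Delta_N^\beta\) are the deterministic errors due to regularization and to the partition, and \(\pi_{\min}\) is a lower bound for the cell masses. Concentration of time averages is a hypothesis of the theorem. What has to be shown is that it passes to \(\widehat\pi_\rho\), which is a nonlinear function of the transition counts.

The proof in \cite{rajput} keeps the visit counts away from zero, estimates the \(N^2\) random quotients \(\widehat P(i,j)\), and transfers the result to the stationary vector through a perturbation series. Our purpose is to show that the matrix need not be estimated. Give each observed transition a weight that depends on its starting cell, and let \(U\) and \(V\) be the weighted histograms of departures and arrivals. Then
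\[
U\widehat P=V
\]
on every sample path, even if some cells are never visited. Both histograms are ordinary time averages. If the weights are chosen so that \(\E U\) is the vector that \(\widehat\pi_\rho\) estimates, then \eqref{eq:target} follows from the triangle inequality and one union bound.

These weights are the distribution correction ratios of off-policy evaluation; see, for example, \cite{liu,gendice}. We also use the contraction argument familiar from the sensitivity analysis of PageRank \cite{ng,langville}. Section~\ref{sec:earlier} gives a fuller comparison with earlier work.

This note makes three contributions.
\begin{enumerate}
\item It proves \eqref{eq:target} from a single pathwise inequality, without appeal to any outside estimate.
\item It recovers the change-detection guarantees of \cite{rajput}, with a prefactor linear in \(N\).
\item It derives from the same inequality a sharper bound, which is informative even for samples too short to estimate the transition matrix.
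\end{enumerate}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the whole proof of \eqref{eq:target}. Section~\ref{sec:change} treats change detection. Section~\ref{sec:interpretation} discusses the argument and gives the sharper bound, and Section~\ref{sec:conclusion} summarizes its scope.

\section{Statistical Preliminaries}\label{sec:prelim}

Vectors in \(\mathbb R^N\) are rows. We write \(e_1,\ldots,e_N\) for the standard basis and \(u=(1/N,\ldots,1/N)\) for the uniform distribution. For every row-stochastic matrix \(Q\) and every \(x\in\mathbb R^N\),
\begin{equation}\label{eq:contraction}
\|xQ\|_1\le\sum_{i,j}|x(i)|\,Q(i,j)=\|x\|_1.
\end{equation}

\subsection{The binned process}

Let \((X_t)_{t\ge0}\) be a stationary process in \([0,1]\) with marginal density \(h_\delta\), where \(\delta\) denotes the noise level. Divide \([0,1]\) into intervals \(I_1,\ldots,I_N\) of positive length, and put \(\Delta_N=\max_i|I_i|\). Let \(Y_t\) be the index of the cell containing \(X_t\). The law \(\pi\) of \(Y_t\) and the row-stochastic transition matrix \(P\) satisfy
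\begin{equation}\label{eq:law}
\Prob(Y_t=i)=\pi(i),\qquad \Prob(Y_t=i,\ Y_{t+1}=j)=\pi(i)P(i,j).
\end{equation}
In \cite{rajput}, \((Y_t)\) is taken to be a stationary ergodic Markov chain. We use only \eqref{eq:law} and the assumptions listed in Section~\ref{sec:assumptions}.

\subsection{Transition counts and regularization}

Suppose that \(Y_0,\ldots,Y_{n-1}\) are observed, with \(n\ge2\). Let \(C_{ij}\) be the number of \(t\in\{0,\ldots,n-2\}\) with \((Y_t,Y_{t+1})=(i,j)\), and let \(C_i=\sum_jC_{ij}\). Set \(\widehat P(i,j)=C_{ij}/C_i\) if \(C_i>0\), and \(\widehat P(i,j)=1/N\) otherwise. The matrix \(\widehat P\) is row-stochastic, and in both cases
\begin{equation}\label{eq:counts}
C_i\,\widehat P(i,j)=C_{ij}.
\end{equation}

Fix \(0<\rho<1\), and let \(J_N\) be the matrix with every row equal to \(u\). Denote by \(\pi_\rho\) and \(\widehat\pi_\rho\) the stationary distributions of the positive matrices \((1-\rho)P+\rho J_N\) and \((1-\rho)\widehat P+\rho J_N\). Thus
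\begin{equation}\label{eq:fixed}
\pi_\rho=(1-\rho)\pi_\rho P+\rho u,\qquad
\widehat\pi_\rho=(1-\rho)\widehat\pi_\rho\widehat P+\rho u.
\end{equation}
These vectors are called \(\pi_{N,\rho}\) and \(\widehat\pi_{n,\rho}\) in \cite{rajput}.

\subsection{Piecewise-constant densities}

For \(x\in\mathbb R^N\), put \(\EN x=\sum_i x(i)|I_i|^{-1}\mathbf 1_{I_i}\). The map \(\EN\) is linear, and \(\|\EN x\|_{L^1}=\|x\|_1\). The regularization bias is defined as
\[
\zeta_N(\rho)=\|\EN\pi_\rho-\EN\pi\|_{L^1}.
\]

\section{Finite-Sample Bound for the Stationary Density}\label{sec:main}

\subsection{Assumptions}\label{sec:assumptions}

The following hypotheses correspond to Assumptions~3.1, 3.2 and~3.7 of \cite{rajput}. For a function \(f\) on \(\{1,\ldots,N\}^2\), write
\[
A_nf=\frac1{n-1}\sum_{t=0}^{n-2}f(Y_t,Y_{t+1}).
\]

\begin{assumption}[Concentration of time averages]\label{ass:conc}
There are constants \(C,c>0\) such that, for all \(n\ge2\), all \(s>0\) and all \(f\) with values in \([0,1]\),
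\[
\Prob\bigl(|A_nf-\E A_nf|>s\bigr)\le Ce^{-cns^2}.
\]
\end{assumption}

In \cite{rajput} this hypothesis is stated in words, for bounded functions, and is applied in the above form in the proof of Lemma~3.6 there. If \(f\) takes values in an interval of length \(L\), rescaling gives the bound \(Ce^{-cns^2/L^2}\).

\begin{assumption}[Cell masses]\label{ass:mass}
We have \(\pi(i)\ge\pi_{\min}>0\) for every \(i\).
\end{assumption}

\begin{assumption}[Partition error]\label{ass:partition}
We have \(\|\EN\pi-h_\delta\|_{L^1}\le C_A\Delta_N^\beta\) for some \(C_A,\beta>0\).
\end{assumption}

The remaining hypothesis of \cite[Theorem~3.10]{rajput}, that \(\zeta_N(\rho)\to0\) as \(\rho\to0\), will not be needed.

\subsection{Weighted histograms}

Define the deterministic weights \(w(i)=\pi_\rho(i)/\pi(i)\), which lie in \([0,1/\pi_{\min}]\), and the random vectors
\[
U=\frac1{n-1}\sum_{t=0}^{n-2}w(Y_t)\,e_{Y_t},\qquad
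V=\frac1{n-1}\sum_{t=0}^{n-2}w(Y_t)\,e_{Y_{t+1}}.
\]
They are used only in the analysis, so the weights need not be known.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:mass}, every sample path satisfies
\[
\|\widehat\pi_\rho-\pi_\rho\|_1\le\frac{1-\rho}{\rho}
\bigl(\|U-\E U\|_1+\|V-\E V\|_1\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:law}, \(\E U=\pi_\rho\) and \(\E V=\pi_\rho P\). Multiplying \eqref{eq:counts} by \(w(i)/(n-1)\) and summing over \(i\) gives \(U\widehat P=V\). The difference of the two equations \eqref{eq:fixed} is therefore
\[
\widehat\pi_\rho-\pi_\rho=(1-\rho)\bigl[(\widehat\pi_\rho-U)\widehat P+V-\E V\bigr].
\]
By \eqref{eq:contraction} and the triangle inequality,
\[
\|\widehat\pi_\rho-\pi_\rho\|_1\le(1-\rho)
\bigl(\|\widehat\pi_\rho-\pi_\rho\|_1+\|U-\E U\|_1+\|V-\E V\|_1\bigr).
\]
Move the first term to the left and divide by \(\rho\).
\end{proof}

\begin{theorem}\label{thm:main}
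Under Assumptions~\ref{ass:conc}--\ref{ass:partition}, for every \(\varepsilon>0\),
\[
\Prob\left(\|\EN\widehat\pi_\rho-h_\delta\|_{L^1}>
\frac{N(1-\rho)}{\rho}\varepsilon+\zeta_N(\rho)+C_A\Delta_N^\beta\right)
\le 2CN e^{-cn\pi_{\min}^2\varepsilon^2/4}.
\]
In particular, \eqref{eq:target} holds with \(C_0=2C\) and \(c_0=c/4\).
\end{theorem}

\begin{proof}
Each of the \(2N\) coordinates of \(U\) and \(V\) has the form \(A_nf\) with \(0\le f\le1/\pi_{\min}\). It therefore differs from its mean by more than \(\varepsilon/2\) with probability at most \(Ce^{-cn\pi_{\min}^2\varepsilon^2/4}\). Outside the union of these \(2N\) events, Lemma~\ref{lem:key} gives \(\|\widehat\pi_\rho-\pi_\rho\|_1\le N(1-\rho)\varepsilon/\rho\). The theorem follows, since
\begin{equation}\label{eq:triangle}
\|\EN\widehat\pi_\rho-h_\delta\|_{L^1}\le
\|\widehat\pi_\rho-\pi_\rho\|_1+\zeta_N(\rho)+C_A\Delta_N^\beta
\end{equation}
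by the triangle inequality through \(\EN\pi_\rho\) and \(\EN\pi\).
\end{proof}

The version with noise bias \cite[Corollary~3.11]{rajput} is an immediate consequence.

\begin{corollary}\label{cor:noise}
Suppose also that the noiseless invariant density \(h\) satisfies \(\|h_\delta-h\|_{L^1}\le\eta(\delta)\). Then Theorem~\ref{thm:main} holds with \(h\) in place of \(h_\delta\) and with \(\eta(\delta)\) added to the error radius.
\end{corollary}

\begin{proof}
We have \(\|\EN\widehat\pi_\rho-h\|_{L^1}\le\|\EN\widehat\pi_\rho-h_\delta\|_{L^1}+\eta(\delta)\).
\end{proof}

\begin{remark}
Lemma~\ref{lem:key} yields \eqref{eq:target} even if Assumption~\ref{ass:conc} is granted only for indicators of single pairs \((i,j)\). Put \(D=\max_{i,j}|C_{ij}/(n-1)-\pi(i)P(i,j)|\). Each of \(\|U-\E U\|_1\) and \(\|V-\E V\|_1\) is at most \(ND\sum_iw(i)\le ND/\pi_{\min}\). It therefore suffices that \(D\le\pi_{\min}\varepsilon/2\), and this fails with probability at most \(CN^2e^{-cn\pi_{\min}^2\varepsilon^2/4}\).
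\end{remark}

\section{Consequences for Change Detection}\label{sec:change}

The passage from estimation to detection is that of \cite[Section~4]{rajput}, and we include it for completeness. Consider a baseline segment, indexed by \(0\), and a window, indexed by \(t\). Suppose that each comes from a stationary regime satisfying the assumptions of Section~\ref{sec:assumptions}. For \(k\in\{0,t\}\), let \(h_k\) be the invariant density and \(\widehat\pi_{k,\rho}\) the estimate. Theorem~\ref{thm:main} provides a radius \(r_k\) and a bound \(q_k\) such that
\begin{equation}\label{eq:segments}
\Prob\bigl(\|\EN\widehat\pi_{k,\rho}-h_k\|_{L^1}>r_k\bigr)\le q_k.
\end{equation}
If \(h_k\) denotes the noiseless density, use Corollary~\ref{cor:noise} instead. The score and the threshold are
\[
S_t=\|\widehat\pi_{t,\rho}-\widehat\pi_{0,\rho}\|_1,\qquad \tau_t=r_0+r_t.
\]

\begin{theorem}\label{thm:change}
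If \(h_t=h_0\), then \(\Prob(S_t>\tau_t)\le q_0+q_t\). If \(\|h_t-h_0\|_{L^1}>2\tau_t\), then \(\Prob(S_t>\tau_t)\ge1-q_0-q_t\).
\end{theorem}

\begin{proof}
Outside the two events in \eqref{eq:segments}, the triangle inequality gives
\[
\bigl|S_t-\|h_t-h_0\|_{L^1}\bigr|\le\tau_t.
\]
This forces \(S_t\le\tau_t\) in the first case and \(S_t>\tau_t\) in the second.
\end{proof}

For a finite family \(\mathcal T\) of unchanged windows, the same proof bounds the probability of any false alarm by \(q_0+\sum_{t\in\mathcal T}q_t\). Consistency also follows. Along any sequence with \(r_k\to0\) and \(q_k\to0\), the false-alarm probability for a window tends to zero, and changes of size bounded away from zero are detected with probability tending to one.

\section{Interpretation and Dependence on the Partition}\label{sec:interpretation}

\subsection{Relation to earlier arguments}\label{sec:earlier}

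We know of no published proof of \eqref{eq:target} other than the original one. Its two main steps do have shorter forms elsewhere. Row errors of \(\widehat P\) can be bounded directly by errors in the pair frequencies; see, for example, \cite{blier} and \cite[Appendix~A.21]{hamzi}. The perturbation series can be avoided by subtracting the fixed-point equations and moving one term to the left, as in \cite[Appendix~G.7]{wei}. We used this standard device in Lemma~\ref{lem:key}.

A proof assembled from these pieces still has three stages: concentration of the \(N^2\) pair frequencies, an error bound for the normalized rows, and a perturbation bound. The identity \(U\widehat P=V\) removes the second stage and reduces the first to \(2N\) averages. No matrix norm occurs in our proof, and no estimate involves a random denominator.

The weights \(w\) are not new. Such ratios are used for off-policy evaluation in \cite{liu}, and the vector \(U\) appears in \cite[Section~2]{gendice} as the estimate of PageRank that would be available if the ratio were known. It is also known that, on finite state spaces, estimators built from fitted ratios are closely related to plug-in estimators \cite{uehara,yin}. What we add is the use of the true ratio to compare \(\widehat\pi_\rho\) with \(\pi_\rho\) on each sample path.

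\subsection{A sharper sampling bound}

Theorem~\ref{thm:main} uses a crude bound on the weights and treats the coordinates one at a time. Both points can be improved. For the second, we use the usual union bound for \(\ell^1\) deviations of a histogram; see, for example, \cite{weissman}.

\begin{proposition}\label{prop:sharp}
Suppose Assumptions~\ref{ass:conc} and~\ref{ass:mass} hold, and put \(\kappa=N\pi_{\min}\). Then, for every \(s>0\),
\[
\Prob\left(\|\widehat\pi_\rho-\pi_\rho\|_1>\frac{1-\rho}{\rho}\,s\right)
\le C\,4^Ne^{-cn\kappa^2s^2/16}.
\]
\end{proposition}

\begin{proof}
Let \(j\) maximize \(w\), so that \(\pi_\rho\le w(j)\pi\) coordinatewise. Since \(\pi P=\pi\), equation \eqref{eq:fixed} gives
\[
w(j)\pi(j)=\pi_\rho(j)\le(1-\rho)w(j)\pi(j)+\rho/N.
\]
Hence \(w(j)\pi(j)\le1/N\), and all weights are at most \(1/\kappa\).

For \(a,b\in\{-1,1\}^N\), put \(f_{a,b}(i,k)=w(i)(a_i+b_k)\). Then \(A_nf_{a,b}=\langle a,U\rangle+\langle b,V\rangle\), so
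\[
\|U-\E U\|_1+\|V-\E V\|_1=\max_{a,b}\bigl(A_nf_{a,b}-\E A_nf_{a,b}\bigr).
\]
Each of these \(4^N\) functions takes values in \([-2/\kappa,2/\kappa]\). By Assumption~\ref{ass:conc} and a union bound, the maximum exceeds \(s\) with probability at most \(C\,4^Ne^{-cn\kappa^2s^2/16}\). Now apply Lemma~\ref{lem:key}.
\end{proof}

Through \eqref{eq:triangle}, this bound can replace Theorem~\ref{thm:main} in Section~\ref{sec:change}. Suppose that \(\rho\), \(C\), \(c\) and the confidence level are fixed, and that \(\kappa\) is bounded away from zero. The sampling term is then of order \(\sqrt{N/n}\), whereas \eqref{eq:target} gives order \(N^2\sqrt{(\log N)/n}\).

\begin{remark}
The following example shows that Lemma~\ref{lem:key} does not rest on an implicit estimate of the rows of \(\widehat P\). Let the \(Y_t\) be independent and uniform, so that \(P=J_N\) and \(\kappa=1\). Take \(n=\lceil N^{3/2}\rceil\), fix \(\rho\), and let \(N\to\infty\).

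McDiarmid's inequality \cite{mcdiarmid} states that a function of \(n\) independent variables, which changes by at most \(d\) when one variable is altered, deviates from its mean by more than \(s\) with probability at most \(2e^{-2s^2/(nd^2)}\). With \(d=2/(n-1)\le4/n\), it gives Assumption~\ref{ass:conc} with \(C=2\) and \(c=1/8\). By Proposition~\ref{prop:sharp}, \(\|\widehat\pi_\rho-\pi_\rho\|_1\to0\) in probability.

On the other hand, \(C_1\) is binomial with mean \((n-1)/N\to\infty\), so \(1\le C_1\le2n/N\) with probability tending to one. On that event the first row of \(\widehat P\) has at most \(2n/N\) nonzero entries. Its \(\ell^1\) distance from \(u\) is then at least \(2(1-2n/N^2)\), which tends to the largest possible value, \(2\). By symmetry, the average row error also tends to \(2\) in probability. Thus a bound in terms of the largest or the average row error cannot prove convergence here.
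\end{remark}

\section{Conclusion}\label{sec:conclusion}

The finite-sample bound of \cite{rajput} depends on the empirical transition matrix through two facts only: it is stochastic, and it maps weighted departures onto weighted arrivals. These facts reduce the sampling error to the fluctuations of two histograms. They give the original theorem, its consequences for change detection, and a better dependence on the number of cells.

The scope of the result is otherwise that of \cite{rajput}. Concentration of time averages remains a hypothesis, and for a particular noisy map its constants may depend on the noise level and the partition. The factor \((1-\rho)/\rho\) also remains, so the bounds are conservative when the regularization is very weak.

\end{document}
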